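# On the Average Number of Active Set Iterations in Bound-Constrained Least Squares Control Allocation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Active set algorithms usually solve control allocation problems in few iterations, although the solution paths of quadratic programs can be exponentially long. In this paper it is shown that averaging over the command alone gives a polynomial bound. Fix any effectiveness matrix of full row rank, with $k$ virtual controls and $m$ actuators, together with any finite limits, positive diagonal weights and preferred position. For a command uniformly distributed on the attainable set, an active set algorithm started from the empty working set finds the optimum, in exact arithmetic, in $O(mk\sqrt{\log(1+k)})$ iterations on average. No condition number enters the bound. It also holds for linear programs with bounded variables, averaged over the feasible right-hand sides. With hotstarting, a sweep across the attainable set causes at most $2(m-k)$ changes of the working set, on average over parallel lines, and this value is attained.**

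## I. INTRODUCTION

Control allocation distributes $k$ virtual controls among $m$ bounded actuators. It is commonly posed as a least squares problem and solved at each sample by an active set algorithm [1], [2]. Since the effectiveness matrix and the limits change during operation, an iteration bound is wanted which does not depend on them.

Schofield [1] states such a bound, $2m-1$, for an algorithm which saturates several variables at once and needs no hotstarting. The argument given there does not exclude that a released constraint enters the working set again, and that bound is not used here. For parametric active set algorithms [3], [4], the obstacle is that solution paths can have exponentially many pieces [5], [6]. The worst case of a particular parametric problem can be certified offline [7], but this gives no general bound. Linear-time algorithms for fixed $k$ [8] and the recent strongly polynomial algorithms for linear programming, see [9], are not active set algorithms.

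The usual explanations of practical performance randomize the constraints. Borgwardt [10] draws them from a rotation invariant distribution, and Spielman and Teng [11] perturb the matrix. With random directions of the inequalities, Haimovich [12] and Adler [13] obtained linear bounds for parametric paths. Adler and Megiddo [14] and Todd [15] then obtained quadratic bounds for complete algorithms, in a model where many instances are infeasible or unbounded. The analyses in [16], [17] perturb the bounds, use a random auxiliary objective, and depend on the encoding length or the scaling of the data.

In control allocation the matrix describes the hardware and may be sparse, degenerate or badly conditioned. In this paper only the command is random. The matrix, of full row rank, the finite limits and the diagonal quadratic cost are arbitrary. Three results are proved.

1. For a command uniform on the attainable set, the exact optimum is found without hotstarting in at most $11mk\sqrt{\ln(1+k)}+4(m-k)+3$ iterations on average (Theorem 1).
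2. Averaged over the lines in any fixed direction which cross the attainable set, a hotstarted parametric algorithm makes at most $2(m-k)$ changes of the working set. This is sharp (Proposition 1).
3. If the weights are normalized by the actuator ranges and the preferred position is central, any attainable command with uniform noise of relative size $\sigma$ gives an average polynomial in $m$, $k$ and $1/\sigma$ (Proposition 2).

To the author's knowledge, Theorem 1 is the first polynomial bound in the dimensions alone for a complete active set algorithm when only the right-hand side is random. Proposition 1 is a counterpart of the Haimovich–Adler theorem. The probability model and the zonotope volume formula were used by Swan [18] to count the vertices of a random slice of a cube. The idea of bounding crossings by comparing surface area with nearby volume appears in analyses of the shadow simplex method, such as [19].

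## II. CONTROL ALLOCATION

For an attainable command $v$, the sequential least squares formulation of [1], [2] is

$$\min\ \|W_u(u-u_d)\|\quad\text{subject to}\quad Bu=v,\quad \underline u\le u\le\overline u. \tag{1}$$

The norm is Euclidean. It is assumed throughout that $B\in\mathbb R^{k\times m}$ has rank $k\ge1$, that $W_u$ is diagonal and positive, and that the limits are finite with $\underline u_j<\overline u_j$. Variables with a zero column decouple and are removed. All arithmetic is exact.

After shifting and scaling the variables, (1) becomes

$$\min\ \tfrac12(u-p)^TD^{-1}(u-p)\quad\text{subject to}\quad Bu=v,\quad u\in C=[-1,1]^m, \tag{2}$$

where $D$ is a positive diagonal matrix and $p\in\mathbb R^m$ is arbitrary. The *attainable set* is the zonotope $Z=BC$. The norm with unit ball $Z$ is written $\|\cdot\|_Z$. The columns of $B$ are $b_j$, and $B_S$ consists of the columns indexed by $S$.

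Let $\operatorname{sat}$ denote componentwise saturation to $[-1,1]$. By the KKT conditions, $u$ solves (2) if and only if, for some $y\in\mathbb R^k$,

$$u=\operatorname{sat}(z),\qquad z=p+DB^Ty,\qquad Bu=v. \tag{3}$$

For $v\in Z$ the multipliers $y$ form a nonempty closed convex set. They stay bounded when $p$ is bounded and $v$ stays in a compact subset of $\operatorname{int}Z$. Indeed, $y^TB\operatorname{sat}(z)\ge\|B^Ty\|_1-O(1)$, whereas $y^Tv\le\|v\|_Z\|B^Ty\|_1$. The solution $u$ is a continuous piecewise affine function of $v$, and the optimal cost is convex in $v$ [20].

Two standard formulas are needed. The first is the volume of a zonotope [21]. For $G\in\mathbb R^{r\times m}$,

$$\operatorname{vol}(GC)=2^r\sum_{|S|=r}|\det G_S|. \tag{4}$$

In dimension zero, volume is counting measure and empty determinants equal one. Writing $Z|\Delta^\perp$ for the orthogonal projection of $Z$ along $\Delta$, formula (4) gives

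$$\pi(\Delta):=\|\Delta\|\operatorname{vol}_{k-1}(Z|\Delta^\perp)=2^{k-1}\sum_{|S|=k-1}|\det[B_S\ \ \Delta]|.$$

Summing over the columns, and then writing $\Delta=Bw$ with $\|w\|_\infty=\|\Delta\|_Z$, yields

$$\sum_{i=1}^m\pi(b_i)=\frac k2\operatorname{vol}Z,\qquad \pi(\Delta)\le\frac k2\|\Delta\|_Z\operatorname{vol}Z. \tag{5}$$

The second is the area formula [22]. For a locally Lipschitz map $\Psi$ between spaces of equal dimension and a measurable set $E$,

$$\int\#\{x\in E:\Psi(x)=w\}\,dw=\int_E|\det\Psi'(x)|\,dx. \tag{6}$$

## III. ACTIVE SET ALGORITHMS

### A. Parametric Active Set Algorithm

Let $v(t)$ and $p(t)$ be affine in $t$, with derivatives $\Delta$ and $q$, on an interval where $v(t)\in\operatorname{int}Z$. Let $\Gamma$ be the set of pairs $(y,t)$ satisfying (3).

The hyperplanes $z_i(y,t)=\pm1$ are called *thresholds*. They divide $\mathbb R^{k+1}$ into open convex *cells*. In a cell the free set $F=\{j:|z_j|<1\}$ is constant. The remaining variables are at their limits and form the working set. Put

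$$M_F=B_FD_FB_F^T,\qquad h_F=\Delta-B_Fq_F.$$

Within the cell, $B\operatorname{sat}(z)-v(t)$ has Jacobian $J_F=[M_F\ \ {-h_F}]$, whose kernel contains

$$\delta_F=\big(\operatorname{adj}(M_F)h_F,\ \det M_F\big). \tag{7}$$

Algorithm 1 follows this direction. It is the standard parametric method [3], [4], written in the multipliers, in the manner of [23]. A step with $\det M_F=0$ changes only the multipliers.

**Algorithm 1: Parametric active set algorithm**

> Start on $\Gamma$, in a cell with $\det M_F>0$, and repeat:
>
> 1. Move along $\delta_F$ until $t$ reaches its final value or some $z_i$ reaches $\pm1$.
> 2. If $t$ has reached its final value, or the step is unbounded, return $u=\operatorname{sat}(z)$.
> 3. Add each blocking index to the working set if it was free, and remove it otherwise.

Each addition or removal counts as one *change*. Three families of paths will be used:

- (a) $v(t)=v+t\Delta$, with $p$ constant;
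- (b) $v(t)=v$, with $p(t)=p+tq$;
- (c) $v(t)=tv$ for $0\le t\le1$, with $p=0$ and $D=I$.

*Lemma 1:* In each family, fix all data except $v$. For almost every admissible $v$, Algorithm 1 traces $\Gamma$ to the end of the interval in finitely many iterations, passing no point twice.

*Proof:* The set $\Gamma$ is the fibre over $v$ of the map $B\operatorname{sat}(z)-t\Delta$, $B\operatorname{sat}(z)$ or $B\operatorname{sat}(z)/t$, respectively. In (c) this holds for $t>0$, and the starting point $y=0$ lies in a cell with $M_F=BB^T$. On $\Gamma$, the Jacobian of each map is a nonzero multiple of $J_F$.

Apply Sard's theorem on every face of the threshold arrangement, and on its sections at the finite ends of the interval. For almost every $v$:

- $\Gamma$ misses all faces of dimension below $k$;
- $J_F$ has rank $k$ on $\Gamma$, also when restricted to a threshold which $\Gamma$ meets;
- the finite ends of $\Gamma$ lie in cells with $\det M_F>0$.

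For any vector $a$, one has $a^T\delta_F=\det\begin{bmatrix}J_F\\a^T\end{bmatrix}$. Across a threshold with normal $a$, the rows of $J_F$ change by multiples of $a^T$. This remains true if several variables share that threshold. Thus $a^T\delta_F$ has the same nonzero value on both sides. It follows that $\Gamma$ is a polygonal curve without branching, consistently oriented by (7), along which $t$ does not decrease.

Each cell contains at most one segment of $\Gamma$. If a segment were repeated, the curve would be a closed loop. This is impossible because $t$ increases strictly on the first segment. The curve cannot escape at a finite $t$, since the multipliers are bounded. Finally, the multipliers for each $t$ form a convex set, so $\Gamma$ has no other component. ∎

### B. Algorithm without Hotstarting

The complete algorithm first finds a feasible point using a normalized cost. It then moves to a vertex of the feasible set, where the weights can be exchanged without altering the working set.

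Fix, independently of $v$, a vector $c$ such that

$$c^Tw\ne0\quad\text{for every nonzero }w\in\ker B\text{ of minimal support}. \tag{8}$$

This excludes finitely many hyperplanes, so a vector drawn from any density satisfies (8) with probability one.

**Algorithm 2: Three-phase active set algorithm**

> 1. Start with $u=0$, $y=0$ and an empty working set. Use Algorithm 1 with cost $\frac12\|u\|^2$ and command $tv$, as $t$ goes from $0$ to $1$.
> 2. With command $v$, use Algorithm 1 with cost $\frac12\|u\|^2+tc^Tu$, as $t$ goes from $0$ to $\infty$.
> 3. Keep the working set. Use Algorithm 1 with cost $\frac12(u-p)^TD^{-1}(u-p)-tc^Tu$, as $t$ goes from $-\infty$ to $0$.

Phase 1 belongs to family (c). Phases 2 and 3 belong to family (b), with $q=-c$ and $q=Dc$. The passage to a linear program in Phase 2 is classical [24]. A finite starting point for Phase 3 is given in the proof of Theorem 1.

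## IV. CONVERGENCE PROPERTIES

### A. Hotstarting

The following lemma counts threshold crossings. No relation between its two maps is required, which is why the weights disappear from the bounds.

*Lemma 2:* Let $G\in\mathbb R^{r\times m}$, and let $z:\mathbb R^{r+1}\to\mathbb R^m$ be affine with nonconstant components. Let $N(w)$ be the number of triples $(i,\nu,x)$ with $\nu=\pm1$, $z_i(x)=\nu$ and $G\operatorname{sat}(z(x))=w$. Then

$$\int_{\mathbb R^r}N(w)\,dw\le2(m-r)\operatorname{vol}(GC). \tag{9}$$

*Proof:* Fix $(i,\nu)$ and take coordinates $\xi\in\mathbb R^r$ on the hyperplane $z_i=\nu$. There $z=z^0+L\xi$. Let $L_S$ denote the rows of $L$ indexed by $S$. The derivative of $G\operatorname{sat}(z)$ is almost everywhere $G_FL_F$, where $F=F(\xi)$ is the free set and $i\notin F$.

By (6) and the Cauchy–Binet formula, this threshold contributes

$$\int\Big|\sum_{\substack{S\subseteq F(\xi)\\|S|=r}}\det G_S\det L_S\Big|\,d\xi\ \le\sum_{\substack{|S|=r\\i\notin S}}|\det G_S|\int_{\{\xi:\,S\subseteq F(\xi)\}}|\det L_S|\,d\xi. \tag{10}$$

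The last integral is $2^r$ if $L_S$ is nonsingular, and zero otherwise. On summing over $(i,\nu)$, each $S$ occurs $2(m-r)$ times. Formula (4) gives (9). ∎

*Proposition 1:* Fix the data of (2) and a direction $\Delta\ne0$. Choose a line parallel to $\Delta$ through a uniformly distributed point of $Z|\Delta^\perp$. As the command sweeps the part of this line in $\operatorname{int}Z$, Algorithm 1 makes on average at most $2(m-k)$ changes. If all $k\times k$ minors of $B$ are nonzero, there is a $p$ for which equality holds in every direction.

*Proof:* Let the columns of $P$ be an orthonormal basis of $\Delta^\perp$. Apply Lemma 2 with $r=k-1$, $G=P^TB$ and $z=p+DB^Ty$. The closed chord carries on average at most $2(m-k+1)$ triples $(i,\nu,y)$.

Each endpoint of the chord accounts for at least one triple. To see this, take a multiplier $y$ of the endpoint which is on no threshold. Its matrix $M_F$ is singular, since otherwise the endpoint would be interior to $Z$. Moving $y$ along a kernel vector leaves the command unchanged until a threshold is reached. One is reached in at least one of the two directions, because $B$ has rank $k$. Subtracting the two endpoints proves the bound.

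For equality, choose $p$ so that no $k+1$ of the closed slabs $|z_j(y)|\le1$ have a common point. A large multiple of a generic vector will do, since any $k+1$ components satisfy a nontrivial relation $\sum\alpha_jz_j=\sum\alpha_jp_j$. The sum on the left of (10) then has at most one term. Every $L_S$ with $i\notin S$ is nonsingular by the assumption on the minors. Hence (9) is an equality.

It remains to check that each endpoint accounts for exactly one triple. Almost every chord ends in the relative interiors of facets of $Z$. At such a point $k-1$ variables are free, and the others are saturated according to the facet normal. The multipliers form a half-line which meets thresholds only at its end. By the slab condition it meets only one. ∎

### B. Starting from an Empty Working Set

Lemma 2 does not control Phase 1. At time $t$ the command lies in $tZ$, which is only a fraction $t^k$ of the attainable set. An estimate valid on such small sets is needed.

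In this subsection let $U(x)$ be the solution of (2) with $p=0$, $D=I$ and command $x\in Z$. Since $x$ has a preimage in $\|x\|_ZC$,

$$\|U(x)\|\le\sqrt m\,\|x\|_Z. \tag{11}$$

Fix any $v_0\in Z$ and, for $0<\rho\le1$, put

$$K_\rho=(1-\rho)v_0+\rho Z\subseteq Z.$$

The first step bounds the speed of the actuators.

*Lemma 3:* Let $v$ be uniform on $K_\rho$, let $0<\varepsilon\le\rho/k$, and put $g(t)=\big(\mathbb E\|\partial_tU(tv)\|^2\big)^{1/2}$. Then

$$\int_0^1g(t)\,dt\le\sqrt{m\ln(1+1/\varepsilon)}.$$

*Proof:* The function $f=\frac12\|U\|^2$ is convex and Lipschitz on $Z$, with $f(0)=0$ and $0\le f\le m/2$. On each affine piece of $U(tv)$, the second derivative of $t\mapsto f(tv)$ is $\|\partial_tU(tv)\|^2$. Its first derivative starts at zero and can only jump upwards. Therefore, for almost every $v$,

$$\int_0^1(1-t)\|\partial_tU(tv)\|^2dt\le\frac m2,\qquad\int_0^1\|\partial_tU(tv)\|^2dt\le v^T\nabla f(v).$$

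Let $h_Z$ be the support function of $Z$, and $n$ the outer unit normal of $K_\rho$. On $\partial K_\rho$ one has $v^Tn\le h_Z(n)$. The divergence theorem, applied to $f(v)v$, gives

$$\int_{K_\rho}v^T\nabla f\le\int_{\partial K_\rho}f\,v^Tn\le\frac m2\rho^{k-1}\int_{\partial Z}h_Z(n)=\frac{mk}{2\rho}\operatorname{vol}K_\rho.$$

Consequently $\int_0^1(1-t+\varepsilon)g(t)^2dt\le m$. The Cauchy–Schwarz inequality completes the proof. ∎

A short path may still cross a threshold many times. The next proof excludes this on average by shrinking the multiplier $y$ towards zero. This moves the command only slightly, and it can only enlarge the free set.

*Proposition 2:* Let $v_0\in Z$ and $0<\sigma\le1$. If $v$ is uniform on $K_\sigma$, the number $N_1$ of changes in Phase 1 satisfies

$$\mathbb EN_1\le11\,\frac{mk}{\sigma}\sqrt{\ln\Big(1+\frac k\sigma\Big)}. \tag{12}$$

*Proof:* Write $K=K_\sigma$ and $\varepsilon=\sigma/k$, and put

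$$\Phi(y)=B\operatorname{sat}(B^Ty),\qquad M(y)=\sum_{j:\,|b_j^Ty|<1}b_jb_j^T,\qquad A(y)=\operatorname{adj}M(y).$$

The map $\Phi$ is the gradient of a convex function, and $U(\Phi(y))=\operatorname{sat}(B^Ty)$. By the Cauchy–Binet formula,

$$x^TA(y)x=\sum_{S\subseteq F(y),\ |S|=k-1}\det[B_S\ \ x]^2. \tag{13}$$

Thus $A(y)$ is positive semidefinite and increases with the free set.

The fibres of the gradient of a convex function are convex. Hence a point near which such a gradient is affine and nonsingular is alone in its fibre. This injectivity is used twice below.

*Step 1: The crossing rate.* On the hyperplane $b_i^Ty=\nu$, let $d\mu$ be surface measure divided by $\|b_i\|$. Let the columns of $Q$ be an orthonormal basis of $b_i^\perp$. With $y$ restricted to this hyperplane, the map $(y,t)\mapsto\Phi(y)/t$ has absolute Jacobian determinant

$$t^{-k-1}|\det[MQ\ \ \Phi]|=t^{-k-1}\frac{|b_i^TA\Phi|}{\|b_i\|}.$$

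This vanishes where $b_i^TAb_i=0$. Define

$$E_{i\nu}(t)=\{y:\ b_i^Ty=\nu,\ \ \Phi(y)\in tK,\ \ b_i^TA(y)b_i>0\}.$$

By (6) and the Cauchy–Schwarz inequality,

$$\mathbb EN_1=\int_0^1\frac1{\operatorname{vol}(tK)}\sum_{i,\nu}\int_{E_{i\nu}(t)}\frac{|b_i^TA\Phi|}{t}\,d\mu\,dt\le\int_0^1\sqrt{X(t)Y(t)}\,dt, \tag{14}$$

where

$$X(t)=\frac1{\operatorname{vol}(tK)}\sum_{i,\nu}\int_{E_{i\nu}(t)}b_i^TAb_i\,d\mu,\qquad Y(t)=\frac1{t^2\operatorname{vol}(tK)}\sum_{i,\nu}\int_{E_{i\nu}(t)}\Phi^TA\Phi\,d\mu.$$

*Step 2: The factor $X$.* On the hyperplane $b_i^Ty=\nu$, the map $Q^T\Phi$ is again the gradient of a convex function. Its Jacobian determinant is $\det(Q^TMQ)=b_i^TAb_i/\|b_i\|^2$. By injectivity,

$$\int_{E_{i\nu}(t)}b_i^TAb_i\,d\mu\le\|b_i\|\operatorname{vol}_{k-1}(tK|b_i^\perp)=(t\sigma)^{k-1}\pi(b_i).$$

Summing and using (5) gives

$$X(t)\le\frac{k}{t\sigma}=\frac1{\varepsilon t}. \tag{15}$$

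*Step 3: Shrinking the multiplier.* Fix $t\in(0,1)$ and set

$$\lambda_t=\frac1{1+\varepsilon t},\qquad s=(1+\varepsilon)\lambda_tt,\qquad\rho=\frac{\sigma+\varepsilon}{1+\varepsilon}\in[\sigma,1].$$

Take $y\in E_{i\nu}(t)$ and $\lambda\in(\lambda_t,1)$, and put $y'=\lambda y$. Primes denote quantities evaluated at $y'$.

For every $z$, one has $\operatorname{sat}(\lambda z)\in\lambda\operatorname{sat}(z)+(1-\lambda)C$. Since $tK\subseteq Z$, it follows that

$$\Phi'\in\lambda tK+(1-\lambda)Z\subseteq\lambda_ttK+(1-\lambda_t)Z=sK_\rho. \tag{16}$$

In particular, $u'=\operatorname{sat}(B^Ty')$ satisfies $\|u'\|\le s\sqrt m$, by (11).

The free set $F'$ contains $F\cup\{i\}$, so

$$\det M'\ge\det(M+b_ib_i^T)\ge b_i^TAb_i>0.$$

The vectors $u=\operatorname{sat}(B^Ty)$ and $u'$ agree outside $F'$. For $j\in F'$,

$$|u_j-u'_j|\le(\lambda^{-1}-1)|u'_j|\le\varepsilon t|u'_j|.$$

Hence $\Phi=\Phi'+B_{F'}w$ with $\|w\|\le\varepsilon ts\sqrt m$. The matrix $B_{F'}^TM'^{-1}B_{F'}$ is an orthogonal projection. Together with (13), this gives

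$$\Phi^TA\Phi\le\Phi^TA'\Phi\le T(y'):=\det M'\Big(\sqrt{\Phi'^TM'^{-1}\Phi'}+\varepsilon ts\sqrt m\Big)^2. \tag{17}$$

*Step 4: The factor $Y$.* Let $\Omega=\{y':\Phi(y')\in sK_\rho,\ \det M(y')>0\}$. The substitution $y'=\lambda y$ has volume element $dy'=\lambda^{k-1}d\lambda\,d\mu(y)$, and

$$\int_{\lambda_t}^1\lambda^{k-1}d\lambda=\lambda_t^k\,\frac{(1+\varepsilon t)^k-1}{k}\ge\lambda_t^k\varepsilon t.$$

A point $y'$ arises from the threshold $(i,\nu)$ only if $\lambda_t<\nu u'_i<1$. Since $\|u'\|^2\le ms^2$, it arises from at most $ms^2/\lambda_t^2$ pairs $(i,\nu)$. Integrating (17) therefore yields

$$\sum_{i,\nu}\int_{E_{i\nu}(t)}\Phi^TA\Phi\,d\mu\le\frac{ms^2}{\lambda_t^{k+2}\varepsilon t}\int_\Omega T(y')\,dy'. \tag{18}$$

Outside the thresholds, $\Phi$ is injective on $\Omega$. At $\Phi'$ the derivative of $U$ is $B_{F'}^TM'^{-1}$ in the free components and zero in the others. Writing $\Phi'=sv'$ gives

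$$\Phi'^TM'^{-1}\Phi'=s^2\|\partial_sU(sv')\|^2.$$

Let $g$ be as in Lemma 3 for $K_\rho$. A change of variables and Minkowski's inequality give

$$\int_\Omega T(y')\,dy'\le s^{k+2}\operatorname{vol}(K_\rho)\,\big(g(s)+\varepsilon t\sqrt m\big)^2. \tag{19}$$

Moreover,

$$\frac{\operatorname{vol}K_\rho}{\operatorname{vol}K}=\frac{(1+1/k)^k}{(1+\varepsilon)^k}\le\frac e{(1+\varepsilon)^k}.$$

Combining this with (18), (19) and $s=(1+\varepsilon)\lambda_tt$ gives

$$Y(t)\le\frac{e\,m\,t\,(1+\varepsilon)^4\lambda_t^2}{\varepsilon}\big(g(s)+\varepsilon t\sqrt m\big)^2. \tag{20}$$

*Step 5: Integration.* The map $t\mapsto s$ is an increasing bijection of $[0,1]$, with $ds/dt=(1+\varepsilon)\lambda_t^2\ge\lambda_t$. The number $\rho$ does not depend on $t$, and $\varepsilon\le\rho/k\le1$. By (14), (15), (20) and Lemma 3,

$$\mathbb EN_1\le\frac{4\sqrt{em}}{\varepsilon}\Big(\int_0^1g(s)\,ds+\frac{\sqrt m}2\Big)\le\frac{4\sqrt e\,m}{\varepsilon}\Big(\sqrt{\ln(1+1/\varepsilon)}+\frac12\Big).$$

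Since $\ln(1+1/\varepsilon)\ge\ln2$ and $4\sqrt e\,\big(1+1/(2\sqrt{\ln2})\big)<11$, the bound (12) follows. ∎

### C. The Complete Algorithm

*Theorem 1:* Fix any $B$ of rank $k$, finite limits, positive diagonal weights and preferred position, and a vector $c$ satisfying (8). For almost every attainable command, Algorithm 2 returns the exact solution of (1). If the command is uniform on the attainable set, the expected number of iterations is at most

$$11\,mk\sqrt{\ln(1+k)}+4(m-k)+3. \tag{21}$$

For every fixed $c$, whether or not (8) holds, Phases 1 and 2 almost surely solve the linear program $\min\{c^Tu:Bu=v,\ u\in C\}$. Under the same distribution, their expected number of iterations is at most $11mk\sqrt{\ln(1+k)}+2(m-k)+2$.

*Proof:* Exclude the null sets of Lemma 1. On the last segment of Phase 2, $u$ is bounded and affine in $t$, and hence equal to a constant $u^\infty$. It minimizes $c^Tu+\|u\|^2/(2t)$ for all large $t$, so it solves the linear program.

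Suppose that (8) holds. Edge directions of the feasible polytope are kernel vectors of minimal support. Thus the optimal face contains no edge, and $u^\infty$ is a vertex.

For almost every $v$, the free columns at every feasible point have rank $k$, because the exceptional commands lie in finitely many proper affine subspaces. Hence $u^\infty$ has exactly $k$ free variables, and $B_F$ is nonsingular. The reduced costs

$$\bar c_j=c_j-b_j^TB_F^{-T}c_F,\qquad j\notin F,$$

are nonzero by (8), and optimality gives $u_j^\infty=-\operatorname{sign}\bar c_j$.

In Phase 3, $z=p+tDc+DB^Ty$. Solving $z_F=u_F^\infty$ for $y$ gives $z_j=\alpha_j+tD_{jj}\bar c_j$ for $j\notin F$, with $\alpha_j$ independent of $t$. If

$$t<-\frac{1+|\alpha_j|}{D_{jj}|\bar c_j|}\quad\text{for all }j\notin F,$$

then $u^\infty$ satisfies (3) in a cell with $\det M_F>0$. Phase 3 starts there, and at $t=0$ it returns the solution of (2).

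Proposition 2 with $\sigma=1$ bounds the changes in Phase 1. In each of Phases 2 and 3, the affine map $z(y,t)$ does not depend on $v$, and $\Gamma$ is contained in the fibre of $B\operatorname{sat}(z)$ over $v$. Lemma 2, with $G=B$ and $r=k$, bounds the average number of changes in each by $2(m-k)$. Every iteration except the last of a phase makes a change. Both bounds follow. ∎

### D. Consequences for Real-Time Applications

*Time-varying data.* Algorithm 2 uses nothing from the previous sample, so the matrix, limits and weights may change arbitrarily. Suppose that, given these data and $c$, the command is attainable and has density at most $\varphi/\operatorname{vol}Z$. Then (21) holds with an extra factor $\varphi$.

*Small steps.* Let $v$ be uniform on $Z$ and let $\Delta$ be fixed. A given crossing lies on the segment $[v,v+\Delta]$ only for starting points in an interval of length $\|\Delta\|$ on its line. By Proposition 1 and (5), the expected number of changes on the part of the segment in $\operatorname{int}Z$ is at most

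$$2(m-k)\frac{\pi(\Delta)}{\operatorname{vol}Z}\le k(m-k)\|\Delta\|_Z. \tag{22}$$

*Normalized weights.* If $u_d$ is the centre of the box and the weights are inversely proportional to the actuator ranges, Phase 1 alone solves (1). Proposition 2 then bounds the whole computation for an arbitrary $v_0\in Z$ with noise of relative size $\sigma$.

*Allocation errors.* Add the variables $r=v-Bu$, with limits $|r_i|\le R_i$ and cost $\gamma\|W_vr\|^2$, where $W_v$ is positive and diagonal. This is the weighted least squares problem of [1] with limits on the error, and it has the form (1) with matrix $[B\ \ I]$. Theorem 1 and Proposition 1 apply for every $\gamma>0$, with $m+k$ in place of $m$ and $Z+\prod_i[-R_i,R_i]$ in place of $Z$.

## V. EXAMPLES

### A. Two Dimensional Example

Consider (2) with

$$B=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad D=I,\qquad p=(0,0,4)^T.$$

The cost decreases along the kernel direction $(-1,-1,1)$ throughout $C$, so $u_3=\min(1,v_1+1,v_2+1)$. The hexagon $Z$ is divided by the segments from the origin to $(2,0)$, $(0,2)$ and $(-2,-2)$. Crossing one of them adds one constraint and removes another.

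The line $v_1+v_2=\beta$ produces two changes for $-4<\beta<0$, four for $0<\beta<2$, and none for $2<\beta<4$. The average is $(4\cdot2+2\cdot4)/8=2$, which equals $2(m-k)$.

### B. Vehicle Dynamics Control

The braking problem of [1] has four actuators and three virtual controls. Consider its sequential formulation at an operating point where $B$ has rank three and every wheel has a nonzero braking range. By Proposition 1, a sweep of the attainable set costs at most two changes on average. By (22), a step $\Delta$ from a uniform command costs at most $3\|\Delta\|_Z$ changes on average. These figures do not depend on the steering angle, the friction or the wheel loads.

### C. Discussion

The constant in (21) is too large to be informative for four actuators. Its significance lies in the growth with $m$ and $k$, and in the absence of any dependence on the data. The bounds are averages and do not certify the worst case. They concern the parametric algorithms of Section III, and say nothing about the saturation rule of [1]. A bound polynomial in $1/\sigma$ has been proved only for Phase 1. Whether the factor $k\sqrt{\ln(1+k)}$ can be removed remains open.

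## VI. CONCLUSIONS

For every least squares allocation problem with full row rank, finite limits and positive diagonal weights, an active set algorithm started from the empty working set takes $O(mk\sqrt{\log(1+k)})$ iterations on average over the attainable commands. The same holds for linear programs with bounded variables. With hotstarting, the average number of changes over parallel sweeps of the attainable set is at most twice the number of redundant actuators, and this cannot be improved. Neither result requires the matrix to be random or well conditioned.
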